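# A Finite Bellman Equation for Sharp Maximin Dynamic Treatment Regimes with a Discrete Time-Varying Instrumental Variable

Claude

*Autonomous unpublished manuscript*

**Abstract**: A time-varying instrumental variable (IV) usually identifies the value of a dynamic treatment regime (DTR) only partially. When unmeasured confounding persists across stages, bounds chained from stage to stage need not be sharp, and backward induction on patient histories can select the wrong regime. We derive a Bellman equation that is exact in this setting. Its state carries one promised value for each principal stratum. Instruments, treatments and rewards take finitely many values, and the instruments are sequentially randomized with probabilities bounded away from zero. Confounders and time-varying covariates are unrestricted. Our main theorem shows that the equation can be solved over finite menus that depend on neither the data distribution nor the covariate spaces. It yields the DTR with the largest sharp lower bound. It also yields the DTR with the largest guaranteed gain over any baseline that uses finitely valued covariate summaries. The resulting estimators need no concentration coefficients. With known instrument probabilities, they give finite-sample guarantees even when every regression is misspecified. The menus can be very large, but for binary instruments, treatments and final outcome, an observable conditional independence gives an explicit scalar recursion for deterministic regimes.

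**Keywords**: Bellman equation, Dynamic treatment regime, Instrumental variable, Partial identification, Policy improvement

## 1 Introduction

When treatments are sequentially randomized, an optimal dynamic treatment regime is found by alternating conditional expectations with maxima over finitely many actions. Most estimation methods rest on this recursion. Chen and Zhang (2023) asked what should replace it when treatments are confounded and only a time-varying instrument is randomized. They proposed a Bellman equation that bounds each stage separately, and used it to define IV-optimal and IV-improved DTRs.

Those estimands are defined by the recursion itself. A more basic question remains. Given all causal models that agree with the data and the IV assumptions, which regime has the best guaranteed value, or the best guaranteed gain over current practice? Can it be found by dynamic programming?

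Existing sharp results cover three special situations. The first is a single stage (Balke and Pearl, 1997; Kitagawa, 2021; Song et al., 2024). Baseline covariates are handled there by solving a separate problem at each covariate value (Ji et al., 2023; Levis et al., 2025; Ben-Michael, 2025; Khandamiryan and Semenova, 2026). This device fails for time-varying covariates, because conditioning on a consequence of treatment destroys the exogeneity of earlier instruments. The second is fully discrete data. Han (2024) compares pairs of regimes by linear programs with one variable per response function, and Duarte et al. (2024) treat general discrete graphs. These programs become infinite once a covariate is continuous. The third is confounding that lasts for one stage only. Alvarez and Ferrando (2026) prove that backward induction is then sharp, for finite state spaces and no instrument.

We answer the question for any number of stages, arbitrary covariate spaces and arbitrary persistent confounding. Instruments, treatments and rewards are finitely valued, and any restriction on the allowed principal strata may be imposed. Theorem 3.1 shows that the sharp maximin problem is an ordinary dynamic program under the observed law, with finitely many actions and finitely many auxiliary states. Its optimal value is therefore a finite nest of conditional expectations and maxima, which extends the Balke–Pearl formula to DTRs. The same program gives optimal safe improvement over baselines that use finitely valued summaries, and estimation reduces to finitely many regressions.

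Several ingredients have precedents. Carrying one promised value per hidden type is familiar from repeated games and dynamic contracts (De Meyer, 1996; Fernandes and Phelan, 2000). We encode regimes by realization weights (von Stengel, 1996). Our finiteness argument adapts the exact quantization of Forcier et al. (2024), who showed that value functions of multistage linear programs are affine on cells that do not depend on the cost distribution. We use cellwise convexity instead, which also covers deterministic regimes. Using weak duality to protect against misspecification is due to Ji et al. (2023).

Section 2 defines the problem. Section 3 gives the Bellman equation, and Section 4 applies it to policy improvement. Section 5 studies estimation, and Section 6 discusses limitations. Proofs are in the appendices.

### 1.1 Example: The Best Second Treatment Depends on Patients in the Other Arm

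Consider two stages with binary variables, no baseline covariate, an intermediate covariate $X_1$ and a final outcome $Y$. The instruments $Z_1,Z_2$ are fair coins. The treatment $A_1$ is a fair coin independent of $Z_1$, and $A_2=Z_2$. Define two laws $P$ and $P'$ as follows.

- If $A_1=1$, then $X_1=0$. Given $(Z_1,A_2)$, the probability that $Y=1$ is $1/3$ when $A_2=0$ and $Z_1/2$ when $A_2=1$.
- If $A_1=0$, then $Y=0$. Here $X_1=0$ under $P$, and $X_1=Z_1$ under $P'$.

Under $P'$ there are no first-stage never-takers, since such a patient would have two different untreated values of $X_1$. Half of the patients are untreated at each level of $Z_1$, so everyone is a complier or a defier. All values are then identified. The sequence $(1,0)$ has value $1/3$, the sequence $(1,1)$ has value $1/4$, and starting with $0$ has value zero.

Under $P$, the arm $Z_1=Z_2=1$ shows that $(1,1)$ has value at least $1/4$. Now take equal shares of the four first-stage compliance classes. Let $Y(1,1)=1$ for compliers, let $Y(1,0)=1$ for two thirds of always-takers, and set all other potential outcomes and covariates to zero. This population generates $P$. It gives value $1/4$ to $(1,1)$, value $1/6$ to $(1,0)$, and zero otherwise.

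So at the history $(A_1,X_1)=(1,0)$, every maximin regime chooses $a_2=1$ under $P$ and $a_2=0$ under $P'$. Yet the two laws coincide on $\{A_1=1\}$. No method that picks the last treatment from the conditional law given the history can be optimal for both. An exact recursion must carry information between treatment arms.

## 2 Sharp Optimality with a Time-Varying Instrumental Variable

### 2.1 Types and Compatible Populations

We observe $X_0,Z_1,A_1,X_1,\dots,Z_K,A_K,X_K$, in this order, with law $P$. Instruments and treatments lie in finite sets $\mathcal Z$ and $\mathcal A$. The covariate $X_k$ lies in a standard Borel space $\mathcal X_k$. Write $H_k=(X_0,A_1,X_1,\dots,A_k,X_k)$ and $\vec a_k=(a_1,\dots,a_k)$. We omit the subscript of a vector when it equals $K$.

Each covariate has a *label* $L_k=\ell_k(X_k)$, where $\ell_k$ is a Borel map onto a finite set $\mathcal L_k$. The label records the reward $R_k$ and any other discrete summary of interest. The *skeleton* $\sigma(h)$ of a history replaces each covariate by its label. Both the bounds and the regimes below use the full covariates.

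A patient is a collection $U=\{A_k(\vec z_k),X_k(\vec a_k)\}$ of potential treatments and covariates, including $X_0$. This notation encodes the exclusion restriction. The patient's *type* $\theta$, or principal stratum, replaces every potential covariate by its label. We write $\vec A^\theta(\vec z)$ for the treatments that type $\theta$ takes under $\vec z$. A type is *consistent* with a history if its potential labels along that history's treatments are the labels in the history.

There are finitely many types, and the analyst specifies a nonempty set $\Theta$ of allowed ones. Absence of defiers, one-sided noncompliance and monotone response of the rewards are all choices of $\Theta$. So is the set $\Theta_0$ of types for which $Z_k$ affects later treatments only through $A_k$, as in the causal graph of Chen and Zhang (2023). A *population* is any law $\mu$ of $U$ under which $\theta\in\Theta$.

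**Assumption 1 (Valid time-varying IV).** $U$ is drawn from a population, $A_k=A_k(\vec Z_k)$ and $X_k=X_k(\vec A_k)$. Given $(U,\vec Z_{k-1})$, the instrument $Z_k$ has probability mass function $e_k(\cdot\mid H_{k-1},\vec Z_{k-1})\ge\eta>0$.

Let $\mathcal P$ be the set of populations that generate $P$ in this way. Put
$$\omega=\prod_{k=1}^K e_k(Z_k\mid H_{k-1},\vec Z_{k-1})^{-1}\le\bar\omega:=\eta^{-K}.$$
For $\mu\in\mathcal P$ and bounded Borel $f$, inverse probability weighting gives
$$\mathbb E[\omega f(H_K,\vec Z)]=\mathbb E_\mu\sum_{\vec z}f\big(H_K(\vec A(\vec z)),\vec z\big),\tag{2.1}$$
where $H_k(\vec a_k)$ is the potential history under $\vec a_k$.

### 2.2 Sharp Maximin Regimes

A regime $\pi$ consists of Borel treatment probabilities $\pi_k(a\mid h_{k-1})$. Let $\rho^\pi(h_k)=\prod_{j\le k}\pi_j(a_j\mid h_{j-1})$. The class $\Pi$ is either all regimes or all deterministic regimes, and we set $\mathbb I=[0,1]$ or $\mathbb I=\{0,1\}$ accordingly. Given a real-valued utility $u(\theta,\vec a)$, such as the total reward, the value of $\pi$ is
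$$V^\pi_\mu=\mathbb E_\mu\sum_{\vec a}\rho^\pi(H_K(\vec a))\,u(\theta,\vec a).$$

**Definition 2.1 (Sharp guarantee).** For a benchmark $g:\Theta\to\mathbb R$, let
$$G(\pi)=\inf_{\mu\in\mathcal P}\big\{V^\pi_\mu-\mathbb E_\mu g(\theta)\big\},\qquad G^\star=\sup_{\pi\in\Pi}G(\pi).$$

With $g=0$, $G(\pi)$ is the sharp lower bound on the value of $\pi$. With $u=0$, the choices $g=\pm f$ give the sharp bounds on $\mathbb E_\mu f(\theta)$ for any $f$. We call $(K,\mathcal Z,\mathcal A,(\mathcal L_k),\Theta,u,g,\mathbb I)$ the *discrete specification*.

## 3 Optimizing Dynamic Treatment Regimes with an Instrumental Variable

### 3.1 Promises and Certificates

We attach to each history a *state* $s=(v,\rho)\in\mathbb R^\Theta\times\mathbb I$. The number $\rho$ is the realization weight of the regime under construction. The *promise* $v(\theta)$ is an amount of utility that type $\theta$ transfers to the current branch from its other treatment branches. The initial state is $s_0=(-g,1)$.

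**Definition 3.1 (Moves).** Fix a cap $B\ge0$. For a $K$-stage skeleton $\sigma$ with treatments $\vec a$, let $\mathcal M_{K+1}(\sigma,s)$ be the set of $\phi\in[-B,B]^{\mathcal Z^K}$ such that
$$\sum_{\vec z:\ \vec A^\theta(\vec z)=\vec a}\phi(\vec z)\le v(\theta)+\rho\,u(\theta,\vec a)\quad\text{for all }\theta\in\Theta\text{ consistent with }\sigma.\tag{3.1}$$
An empty sum is zero. For $k=K,\dots,1$ and a $(k-1)$-stage skeleton $\sigma$, let $\mathcal M_k(\sigma,s)$ be the set of tuples $(s_a)_{a\in\mathcal A}$, with $s_a=(v_a,\rho_a)\in[-B,B]^\Theta\times\mathbb I$, such that
$$\sum_a v_a\le v,\qquad\sum_a\rho_a=\rho,\qquad\mathcal M_{k+1}((\sigma,a,l),s_a)\ne\emptyset\ \text{ for all }a\in\mathcal A,\ l\in\mathcal L_k.\tag{3.2}$$

A move thus divides the promise and the weight among the treatment arms before the next covariate is seen.

A *plan* starts from $s_0$ and selects a move at every history in a Borel way. After the move $(s_a)_a$ and treatment $a$, the state becomes $s_a$. The plan induces the regime $\pi_k(a\mid h)=\rho_a/\rho$, with a fixed default treatment when $\rho=0$. This regime belongs to $\Pi$. Writing $\phi(h_K,\cdot)$ for the terminal move, we define the plan's *score* as
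$$\xi=\omega\,\phi(H_K,\vec Z).$$

**Proposition 3.1 (Every plan certifies its regime).** *Under Assumption 1, the regime $\pi$ and the score $\xi$ of any plan satisfy $\mathbb E\xi\le G(\pi)$.*

### 3.2 Exact Dynamic Programming under Partial Identification

Fix regular conditional distributions under $P$. For states that have a move, define
$$\begin{aligned}
Q_{K+1}(h_K,\phi)&=\mathbb E[\omega\,\phi(\vec Z)\mid H_K=h_K],\\
Q_k\big(h_{k-1},(s_a)_a\big)&=\mathbb E[J_k(H_k,s_{A_k})\mid H_{k-1}=h_{k-1}],&&1\le k\le K,\\
J_{k-1}(h_{k-1},s)&=\sup_{m\in\mathcal M_k(\sigma(h_{k-1}),s)}Q_k(h_{k-1},m),&&1\le k\le K+1.
\end{aligned}\tag{3.3}$$
Every expectation is under the observed law. In particular, $A_k$ is the observed treatment.

**Theorem 3.1 (Sharp and finite Bellman equation).** *For every discrete specification there are a cap $B<\infty$, finite state sets $\mathcal S_k(\sigma)$, and finite nonempty menus*
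$$\mathcal M_k^\circ(\sigma,s)\subseteq\mathcal M_k(\sigma,s),\qquad s\in\mathcal S_{k-1}(\sigma),$$
*such that $\mathcal S_0(\sigma)=\{s_0\}$ and menu moves lead only to states in these sets. For all covariate spaces and all laws $P$ satisfying Assumption 1, the following hold.*

1. *For $s\in\mathcal S_{k-1}(\sigma(h_{k-1}))$, the supremum in (3.3) is attained on the menu.*
2. $G^\star=\mathbb E\,J_0(X_0,s_0)$.
3. *The plan that always takes the first maximizing menu move has a regime $\pi^\star$ and a score $\xi^\star$ with $G(\pi^\star)=\mathbb E\xi^\star=G^\star$.*

The cap and the menus are chosen before the covariate spaces and the law. The same finite formula therefore applies to a binary covariate and to a high-dimensional continuous one. It requires no smoothness, no Markov property and no lower bound on instrument strength.

For finite covariate spaces and a fixed discrete specification, the theorem finds an optimal regime in a number of arithmetic operations linear in the number of histories. When randomization is allowed, it also shows that a fixed finite list of treatment probabilities suffices for optimality under every law.

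**Corollary 3.1 (A complete test of the IV model).** *Let $P$ be any law whose conditional instrument probabilities given the observed past are at least $\eta>0$. Run (3.3) with $u=0$, $g=0$ and $B=1$. Then $\mathbb EJ_0(X_0,s_0)\ge0$, with equality if and only if some population generates $P$.*

**Continuous rewards.** Suppose $u$ is the total reward, $R_k\in[0,1]$, and $\Theta$ restricts only the potential treatments. Let the label record $R_k$ rounded down to a grid of mesh $\tau$. This leaves $\mathcal P$ unchanged and moves each value, and each difference of values, by at most $K\tau$. The regime from Theorem 3.1 is then within $2K\tau$ of optimal.

### 3.3 A Scalar Characterization

Section 1.1 shows that the auxiliary state cannot be dropped in general. It can be dropped when earlier instruments do not help predict the next stage:
$$(A_k,X_k)\ \perp\!\!\!\perp\ \vec Z_{k-1}\ \mid\ (H_{k-1},Z_k),\qquad k\le K.\tag{3.4}$$
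This is a condition on the observed law, and confounding may still persist.

Let $\nu_k(dx\mid h)=\sum_zP(X_k\in dx\mid H_{k-1}=h,Z_k=z)$. Suppressing $k$ and $h$, write
$$P(A_k=a,X_k\in dx\mid H_{k-1}=h,Z_k=z)=f_z(a,x)\,\nu(dx).$$

**Theorem 3.2 (A sharp scalar recursion).** *Let $\mathcal Z=\mathcal A=\{0,1\}$, $\Theta\supseteq\Theta_0$ and $g=0$. Let the utility be $Y=y(L_K)$, where $y$ maps onto $\{0,1\}$. Suppose Assumption 1 and (3.4) hold. For a deterministic regime $\pi$, set $W_K=Y$ and, with $a=\pi_k(h)$,*
$$\begin{aligned}W_{k-1}(h)=\max\Big\{&\int\max_z f_z(a,x)\,W_k(h,a,x)\,\nu(dx),\\
&\int\sum_z f_z(a,x)\,W_k(h,a,x)\,\nu(dx)+\int\max_z f_z(1-a,x)\,\nu(dx)-1\Big\}.\end{aligned}\tag{3.5}$$
*Then $G(\pi)=\mathbb EW_0(X_0)$. Maximizing (3.5) over $a$ at every stage gives a sharp maximin deterministic regime.*

For $K=1$ and $X_1=Y$, this is the Balke–Pearl lower bound. Over many stages, the second entry can separate point identification from a nearly empty conclusion. Suppose each $A_k$ is a fair coin independent of $Z_k$ and the past. Let $X_k=Z_k$ if $A_k=0$, let $X_k=1$ otherwise, and take $Y=X_K$. This law arises when each patient is independently a complier or a defier at each stage. For the regime that always treats, chained Manski bounds give $2^{-K}$, while (3.5) gives $1$.

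## 4 Improving Dynamic Treatment Regimes with an Instrumental Variable

Call a regime *label-based* if it depends on the history only through its skeleton. Constant regimes are label-based. So are finite decision trees that split on one covariate at a time, once the labels record the splits. A label-based regime has value $\mathbb E_\mu g(\theta)$, where $g(\theta)$ is its expected utility for type $\theta$. Theorem 3.1 therefore has the following immediate consequence.

**Corollary 4.1 (Optimal safe improvement).** *Suppose Assumption 1 holds. Let $\pi^{\mathrm b}\in\Pi$ be label-based, with associated benchmark $g$. Then*
$$V_\mu^{\pi^\star}-V_\mu^{\pi^{\mathrm b}}\ \ge\ \mathbb EJ_0\big(X_0,(-g,1)\big)\ \ge\ 0\qquad\text{for all }\mu\in\mathcal P,$$
*and no regime in $\Pi$ guarantees a larger gain.*

The baseline enters only through the initial promise, which accounts for its entire future. This accounting matters. The relative value function in Section 5 of the April 2021 version of Chen and Zhang (2023) compares immediate rewards and then continues only along the new regime's history. Take perfect compliance, the baseline $(0,0)$, and deterministic rewards $R_1=a_1$ and $R_2=2(1-a_1)$. That criterion switches to $a_1=1$, which lowers the total reward from $2$ to $1$.

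The method also gives a dynamic version of the min-max criterion of Pu and Zhang (2021), relative to a finite class of competitors. Let $g_1,\dots,g_N$ be the benchmarks of $N$ label-based regimes, and let $G_1,\dots,G_N$ be the corresponding guarantees. The worst-case regret of $\pi$ is $-\min_jG_j(\pi)$.

Extend the state to $N$ promise vectors that share one weight $\rho$, starting from $s_0=(-g_1,\dots,-g_N,1)$. Each promise has its own terminal vector $\phi^j$ and obeys Definition 3.1. For $\alpha$ in the probability simplex, let $J^\alpha$ solve (3.3) with $\phi$ replaced by $\sum_j\alpha_j\phi^j$.

**Corollary 4.2 (Minimax regret against a finite class).** *Suppose Assumption 1 holds and $\Pi$ contains all randomized regimes. There are a cap and finite menus, independent of $P$ and $\alpha$, for which*
$$\sup_{\pi\in\Pi}\min_jG_j(\pi)=\min_\alpha\mathbb EJ^\alpha_0(X_0,s_0).$$
*Finite mixtures of regimes induced by menu plans approach this supremum.*

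## 5 Theoretical Properties of the Estimators

Theorem 3.1 suggests a two-step procedure.

> **Algorithm 1.**
> *Step I.* On a training sample, estimate $Q_{K+1}(\cdot,\phi)$ for each terminal menu move. For $k=K,\dots,1$, form $\hat J_k$ by maximizing $\hat Q_{k+1}$ over the menu. Then obtain $\hat Q_k$ by regressing $\hat J_k(H_k,s_{A_k})$ on $H_{k-1}$, once for each menu move. Let $\hat\pi$ and $\hat\xi$ be the regime and score of the plan that is greedy for these estimates.
> *Step II.* On an independent i.i.d. sample of size $n$, compute the mean $\hat G$ and the standard deviation $\hat\tau$ of $\hat\xi$.

Expectations in this section are over a fresh trajectory, conditional on the training sample. Let $\Delta_k$ be the largest value of $|\hat Q_k-Q_k|(H_{k-1},m)$ over all menu moves at all states in $\mathcal S_{k-1}(\sigma(H_{k-1}))$. Let $\mathrm{gap}_k$ be the smallest positive value of $J_{k-1}(H_{k-1},s)-Q_k(H_{k-1},m)$ over those states $s$ and their menu moves $m$, or $\infty$ if there is none.

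**Assumption 2 (Margin).** There are $C,\gamma>0$ such that $P(\mathrm{gap}_k\le t)\le Ct^\gamma$ for all $k$ and all $t>0$.

Conditions of this kind are standard (Qian and Murphy, 2011; Luedtke and van der Laan, 2016). Ours allows exact ties.

**Theorem 5.1 (Performance of the estimated regime).** *Suppose Assumption 1 holds. In parts 2 and 3, suppose also that the $e_k$ are known. For any Borel estimates $\hat Q_k$:*

1. $0\le G^\star-G(\hat\pi)\le G^\star-\mathbb E\hat\xi\le2\sum_{k=1}^{K+1}\mathbb E\Delta_k$.
2. *For $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$G(\hat\pi)\ge\hat G-B\bar\omega\sqrt{2\log(1/\delta)/n}.$$
3. *Under Assumption 2,*
$$G^\star-\mathbb E\hat\xi\le(C+4)\sum_{k=1}^{K+1}(\mathbb E\Delta_k^2)^{(1+\gamma)/(2+\gamma)}.$$
*If this bound is $o_P(n^{-1/2})$ and $\operatorname{Var}(\hat\xi)$ exceeds a positive constant with probability tending to one, then $\sqrt n(\hat G-G^\star)/\hat\tau\Rightarrow N(0,1)$.*

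Chen and Zhang (2023) asked whether their assumption of bounded concentration coefficients could be relaxed. Part 1 needs no such assumption for the sharp criterion, because moves do not change the law of the histories in (3.3).

Part 2 holds however poor the regressions are. In the setting of Corollary 4.1, one can adopt $\hat\pi$ only when its lower confidence bound is positive. The deployed regime is then at least as good as the baseline with probability at least $1-\delta$.

## 6 Discussion

With finitely valued instruments, treatments and rewards, sharp maximin decisions under persistent confounding obey a finite Bellman equation. The cost is an auxiliary state that passes promises between treatment arms.

The main limitation is size. The number of types can be doubly exponential in $K$, and our proof gives no useful bound on the menus or on $B$. We do not claim that the full menus can be enumerated in applications. By Proposition 3.1, any smaller collection of plans still gives valid guarantees, so the search for compact menus is a question of tightness alone.

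Three problems remain open here: continuous instruments, baselines that are not label-based, and minimax regret against all regimes.

## Appendix A: Proofs Regarding the Estimands

### A.1 Proof of Proposition 3.1

Fix a patient of type $\theta$. For each $\vec a$, the type is consistent with $H_K(\vec a)$, so (3.1) applies there, with $\rho=\rho^\pi(H_K(\vec a))$. Sum these inequalities over $\vec a$. Each $\vec z$ appears exactly once on the left.

Sequences that share their first $k-1$ treatments share the history $H_{k-1}(\vec a_{k-1})$, and hence the stage-$k$ move. Applying (3.2) for $k=K,\dots,1$ shows that the terminal promises sum to at most $-g(\theta)$. Therefore
$$\sum_{\vec z}\phi\big(H_K(\vec A(\vec z)),\vec z\big)\le\sum_{\vec a}\rho^\pi(H_K(\vec a))u(\theta,\vec a)-g(\theta).$$
Take expectations under any $\mu\in\mathcal P$ and use (2.1). ∎

### A.2 Finite Menus

Polyhedra are closed and convex. For a finite family $\mathcal C$ of polyhedra, call a real function on $\bigcup\mathcal C$ *$\mathcal C$-convex* if it is convex on each member.

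**Lemma A.1 (Maximization preserves cellwise convexity).** *Let $\mathcal C$ be a finite family of polyhedra in $\mathbb R^p\times\mathbb R^q$ with bounded fibers $C_t=\{m:(t,m)\in C\}$. There are finitely many affine maps $m_i:\mathbb R^p\to\mathbb R^q$, polyhedra $E_i\subseteq\mathbb R^p$, and a finite family $\mathcal C'$ of polyhedra, all depending only on $\mathcal C$, with the following properties. Both $\bigcup_iE_i$ and $\bigcup\mathcal C'$ equal the projection of $\bigcup\mathcal C$ on $\mathbb R^p$, and $(t,m_i(t))\in\bigcup\mathcal C$ for $t\in E_i$. For every $\mathcal C$-convex $f$,*
$$F(t):=\sup\Big\{f(t,m):(t,m)\in\bigcup\mathcal C\Big\}=\max_{i:\,t\in E_i}f(t,m_i(t)),$$
*and $F$ is $\mathcal C'$-convex.*

*Proof.* Describe each member by linear inequalities. Let $i$ range over the choices of a member $C_i$ together with $q$ of its inequalities whose $m$-coefficients are linearly independent. Solving these as equalities defines $m_i(t)$. Put $E_i=\{t:(t,m_i(t))\in C_i\}$.

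A nonempty fiber is a polytope, and each of its vertices is some $m_i(t)$ with $t\in E_i$. A convex function on a polytope is maximized at a vertex. This proves the formula for $F$.

Let $b_1,\dots,b_r$ be affine functions such that each $E_i$ is defined by some of the inequalities $b_j\ge0$. Let $\mathcal C'$ consist of the sets $E_i\cap\{t:\epsilon_jb_j(t)\ge0\ \forall j\}$, over all $i$ and all $\epsilon\in\{\pm1\}^r$.

Take $t',t''$ in one such set and let $t=\beta t'+(1-\beta)t''$ with $0<\beta<1$. Choose $i$ attaining the maximum at $t$. Each $b_j$ that defines $E_i$ is nonnegative at $t$ and has the same weak sign at $t'$ and $t''$. It is therefore nonnegative at both, so $t',t''\in E_i$. Convexity of $f$ on $C_i$ now gives
$$F(t)\le\beta f(t',m_i(t'))+(1-\beta)f(t'',m_i(t''))\le\beta F(t')+(1-\beta)F(t'').\qquad∎$$

We now treat the cap as a variable and write $J_k(h,s,B)$.

**Lemma A.2 (Cells that do not depend on the data).** *For each $k$-stage skeleton $\sigma$ there is a finite family $\mathcal C_k(\sigma)$ of polyhedra whose union is the set of $(s,B)$ that have a move. There is also a finite list of moves, each affine in $(s,B)$ on a polyhedral domain. Both depend only on the discrete specification. For every $h$ with skeleton $\sigma$, the function $J_k(h,\cdot,\cdot)$ is $\mathcal C_k(\sigma)$-convex, and its defining supremum is attained on the list. Moreover, $J_k$ is jointly Borel and $|J_k|\le B\bar\omega$.*

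*Proof.* Use backward induction and Lemma A.1 with $t=(s,B)$. At the terminal step, the feasible triples $(s,B,\phi)$ form one polyhedron if $\mathbb I=[0,1]$, and two if $\mathbb I=\{0,1\}$. The fibers are bounded and $Q_{K+1}$ is linear in $\phi$.

Suppose the claim holds at $k$, and let $\sigma$ have $k-1$ stages. Choose a member $C_{a,l}\in\mathcal C_k(\sigma,a,l)$ for each $(a,l)$, and choose a connected component of $\mathbb I$ to contain $\rho$. The conditions
$$\sum_av_a\le v,\quad\sum_a\rho_a=\rho,\quad\|v_a\|_\infty\le B,\quad(s_a,B)\in C_{a,l}\ \text{ for all }a,l$$
then define a polyhedron with bounded fibers. These finitely many polyhedra have as their union the feasible triples $(s,B,m)$. On each of them, $Q_k(h,\cdot)$ is an integral of convex functions and hence convex. Lemma A.1 applies. Measurability and the bound are preserved by integration and by finite maxima. ∎

### A.3 Strong Duality

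We first check that $s_0$ has a move for every baseline label once $B$ exceeds a constant determined by the discrete specification. Fix $\vec a^*$ and $\vec z^*$. Use the constant regime $\vec a^*$ and the terminal promises
$$v_{\vec a}(\theta)=-\mathbf 1\{\vec a=\vec a^*\}u(\theta,\vec a^*)+\mathbf 1\{\vec a=\vec A^\theta(\vec z^*)\}\{u(\theta,\vec a^*)-g(\theta)\}.$$
Define earlier promises by summing over continuations, which gives $-g$ at the root. Take $\phi\equiv-B$. If the sum in (3.1) is empty, both sides are zero. Otherwise (3.1) holds for large $B$.

Thus $j(B)=\mathbb EJ_0(X_0,s_0,B)$ is defined for all large $B$. It is nondecreasing, because the sets of moves grow with $B$.

We use the following case of Sion's (1958) theorem. If $\mathcal W$ and $\mathcal V$ are convex subsets of topological vector spaces, $\mathcal W$ is compact, and $\Lambda$ is continuous and affine in each argument, then $\inf_{\mathcal W}\sup_{\mathcal V}\Lambda=\sup_{\mathcal V}\inf_{\mathcal W}\Lambda$.

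**Lemma A.3 (No duality gap).** *Let $P$ be any law with $e_k\ge\eta$. For every $\pi\in\Pi$, $G(\pi)\le\sup_Bj(B)$, where $G(\pi)=+\infty$ if $\mathcal P$ is empty.*

*Proof.* **Step 1: reference measures.** In each $\mathcal X_k$, choose one point of each label. Let $\kappa_k(\cdot\mid h,a)$ be the average of the uniform law on these points and the law of $X_k$ given $(H_{k-1},A_k)=(h,a)$. Define $\kappa_0$ likewise from the law of $X_0$. Every label has positive probability under every such kernel.

Put $\lambda_0=\kappa_0$ and $\lambda_k(dh,a,dx)=\lambda_{k-1}(dh)\kappa_k(dx\mid h,a)$. The law of $H_k$ is at most $2^{k+1}\lambda_k$. Hence the probability measure
$$P_{\vec z}(dh)=\mathbb E[\omega\mathbf 1\{\vec Z=\vec z,H_K\in dh\}]$$
has a $\lambda_K$-density $q_{\vec z}\le D:=2^{K+1}\bar\omega$. The measures $P_{\vec z}$ and the $e_k$ determine $P$. So a population belongs to $\mathcal P$ exactly when $H_K(\vec A(\vec z))$ has law $P_{\vec z}$ for every $\vec z$.

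**Step 2: treatment sequences that a type never takes.** Call $\vec a_k$ *reachable* by $\theta$ if it is a prefix of some $\vec A^\theta(\vec z)$. Call $(\theta,h_k)$ *active* if $\theta$ is consistent with $h_k$ and the treatments in $h_k$ are reachable by $\theta$. We say that $(h,a)$ is reachable if its treatment sequence is.

For consistent pairs, define $c_K(\theta,h)=\rho^\pi(h)u(\theta,\vec a)$ and, going backward,
$$d_k(\theta,h,a)=\operatorname*{ess\,inf}_x\,c_k(\theta,h,a,x),\qquad c_{k-1}(\theta,h)=\sum_ad_k(\theta,h,a).$$
The essential infimum is under $\kappa_k(\cdot\mid h,a)$ restricted to the label that $\theta$ prescribes. These functions are bounded. They are Borel because $d_k<t$ exactly when that restricted kernel gives positive mass to $\{c_k<t\}$.

**Step 3: constructing populations.** Let $\mathcal W$ consist of the families $w_k(\theta,\cdot)\in L^\infty(\lambda_k)$, $0\le k\le K$, that take values in $[0,D]$ and vanish on inactive pairs. This set is convex and weak-* compact. Call $w$ *feasible* if, almost everywhere,
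$$\int w_k(\theta,h,a,x)\,\kappa_k(dx\mid h,a)=w_{k-1}(\theta,h)\quad\text{for }(\theta,h)\text{ active and }(h,a)\text{ reachable},\tag{A.1}$$
$$\sum_{\theta:\ \vec A^\theta(\vec z)=\vec a}w_K(\theta,h)=q_{\vec z}(h)\quad\text{for all }\vec z,\tag{A.2}$$
where $\vec a$ in (A.2) is the treatment sequence of $h$. Define
$$\Gamma(w)=\sum_\theta\Big[\int w_Kc_K\,d\lambda_K+\sum_{k=1}^K\int w_{k-1}\!\!\sum_{a:\,(h,a)\text{ unreachable}}\!\!d_k\ d\lambda_{k-1}-g(\theta)\int w_0\,d\lambda_0\Big].$$
We claim that $G(\pi)\le\Gamma(w)$ for every feasible $w$.

Integrating (A.2) for one $\vec z$ and applying (A.1) repeatedly gives $\sum_\theta\int w_0\,d\lambda_0=1$. Draw $(\theta,X_0)$ with density $w_0$. The type fixes all potential treatments. Fix $\varepsilon>0$, and generate the potential covariates down the treatment tree. Given the potential history $h$ at a node, draw the next covariate independently for each $a$:

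- If $(h,a)$ is reachable, use the law $w_k(\theta,h,a,x)\kappa_k(dx\mid h,a)/w_{k-1}(\theta,h)$.
- Otherwise, use $\kappa_k(\cdot\mid h,a)$ conditioned on the prescribed label and on $c_k\le d_k+\varepsilon$. Use this rule also on the null event where the first rule does not define a probability law.

The resulting patient has type $\theta$. By induction, along each reachable $\vec a_k$ the pair $(\theta,H_k(\vec a_k))$ has density $w_k$. By (A.2), the population belongs to $\mathcal P$.

Reachable full sequences contribute the first term of $\Gamma(w)$ to its value. Group the other sequences by their shortest unreachable prefix. By backward induction, each group contributes at most the corresponding $d_k$, plus $\varepsilon$ for every node of its subtree. The tree is finite, so letting $\varepsilon\downarrow0$ proves the claim.

**Step 4: the Lagrangian.** Take bounded Borel multipliers $v_k(\theta,h,a)$ for (A.1) and $\phi(h,\vec z)$ for (A.2). Set $v_0=-g$. Regard $v_k$ as a function of $h_k$ that ignores $x_k$, and extend it to the remaining arguments by
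$$v_k(\theta,h,a)=\begin{cases}-d_k(\theta,h,a),&\theta\text{ consistent with }h\text{ and }(h,a)\text{ unreachable},\\ v_{k-1}(\theta,h)/|\mathcal A|,&\theta\text{ inconsistent with }h.\end{cases}$$
Define the slacks
$$\zeta_k=v_k-\sum_av_{k+1}(\theta,h_k,a)\quad(k<K),\qquad\zeta_K=v_K+\rho^\pi u-\sum_{\vec z:\,\vec A^\theta(\vec z)=\vec a}\phi(h_K,\vec z).$$
Add to $\Gamma(w)$ the integrals of $v_k$ times the left side minus the right side of (A.1). Add also the integrals of $\phi$ times the right side minus the left side of (A.2). Collecting terms gives
$$\Lambda(w;v,\phi)=\sum_{\vec z}\int\phi\,q_{\vec z}\,d\lambda_K+\sum_{k,\theta}\int w_k\zeta_k\,d\lambda_k.$$
The supremum of $\Lambda$ over the multipliers is $\Gamma(w)$ if $w$ is feasible and $+\infty$ otherwise. Give the multipliers the supremum norm. Step 3 and Sion's theorem yield
$$G(\pi)\le\sup_{v,\phi}\Big[\sum_{\vec z}\int\phi\,q_{\vec z}\,d\lambda_K-D\sum_{k,\theta}\int_{\text{active}}\zeta_k^-\,d\lambda_k\Big],\tag{A.3}$$
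where $\zeta^-=\max(-\zeta,0)$.

**Step 5: removing violations.** Proceed through $k=0,\dots,K-1$. At each active pair $(\theta,h_k)$, choose the first $a$ with $(h_k,a)$ reachable, and lower $v_{k+1}(\theta,h_k,a)$ by $\zeta_k^-(\theta,h_k)$. This removes the $k$th penalty in (A.3). It raises the next penalty by no more than the amount removed, since $\kappa_{k+1}$ is a probability kernel.

Finally, at each active pair $(\theta,h_K)$, choose the first $\vec z$ with $\vec A^\theta(\vec z)=\vec a$, and lower $\phi(h_K,\vec z)$ by $\zeta_K^-(\theta,h_K)$. No slack decreases. Since $q_{\vec z}\le D$, the first term of (A.3) falls by no more than the penalty removed. Hence
$$G(\pi)\le\sup\big\{\mathbb E[\omega\phi(H_K,\vec Z)]:\ \zeta_k\ge0\text{ on all active pairs}\big\}.\tag{A.4}$$

**Step 6: comparison with the Bellman equation.** Take multipliers as in (A.4), extended as in Step 4. On consistent but inactive pairs, $\zeta_k=c_k-d_k\ge0$ holds $\lambda_k$-almost everywhere. On inconsistent pairs, $\zeta_k=0$ for $k<K$, and (3.1) imposes nothing.

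Choose $B$ large enough to bound all $v_k$ and $\phi$, and put $S_k=(v_k,\rho^\pi(h_k))$. We claim that at $\lambda_k$-almost every $h_k$, the tuple of successor states, or $\phi(h_K,\cdot)$ if $k=K$, is a move from $S_k$.

For $k=K$ this is the slack inequality. Suppose it holds at $k$. By Fubini's theorem, for almost every $h_{k-1}$ and every $a$, it holds at $(h_{k-1},a,x)$ for $\kappa_k$-almost every $x$. It therefore holds for some $x$ of each label. Since $S_k$ does not depend on $x$, the last condition in (3.2) follows. The first two follow from $\zeta_{k-1}\ge0$ and the definition of $\rho^\pi$. This proves the claim.

The law of $H_k$ is dominated by $\lambda_k$, so iterated expectations in (3.3) give
$$\mathbb E[\omega\phi(H_K,\vec Z)]\le\mathbb EJ_K(H_K,S_K,B)\le\dots\le\mathbb EJ_0(X_0,s_0,B)=j(B).$$
Together with (A.4), this proves the lemma. ∎

### A.4 Proof of Theorem 3.1

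Fix a baseline label $l$. The sets $\{B:(s_0,B)\in C\}$, for $C\in\mathcal C_0(l)$, are finitely many intervals that cover a half-line. One of them contains a half-line. Hence there is $B_0$, depending only on the discrete specification, such that for each $l$ the ray $\{(s_0,B):B\ge B_0\}$ lies in a single member of $\mathcal C_0(l)$. By Lemma A.2, $j$ is convex on $[B_0,\infty)$ for every $P$.

For each such $B$, take the first maximizing move on the list of Lemma A.2 at every history. This is a Borel plan, and its score has mean $j(B)$ by iterated expectations. Proposition 3.1 gives
$$j(B)\le G^\star\le\|u\|_\infty+\|g\|_\infty.$$
A convex, nondecreasing function that is bounded above on a half-line is constant. With Lemma A.3, this yields
$$G^\star\le\sup_Bj(B)=j(B_0)\le G^\star.$$

Set $B=B_0$. Let the menu at a state consist of the listed moves available there, and generate the state sets forward from $s_0$. All these sets are finite and depend only on the discrete specification. The menus are nonempty by (3.2). Parts 1 and 2 follow. Part 3 follows from $G^\star=\mathbb E\xi^\star\le G(\pi^\star)\le G^\star$. ∎

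### A.5 Proofs of Corollaries 3.1 and 4.2

For Corollary 3.1, zero promises and $\phi=0$ show that $j(1)\ge0$. Scaling promises and terminal vectors gives $j(B)=Bj(1)$. If $\mathcal P$ is nonempty, Proposition 3.1 gives $j(1)\le0$. If it is empty, Lemma A.3 gives $\sup_Bj(B)=\infty$, so $j(1)>0$.

For Corollary 4.2, Lemma A.2 applies to the extended state, and its cells and lists do not involve $\alpha$. The feasible plan at the start of Appendix A.3 uses the same regime for every benchmark. Apply Proposition 3.1 and Steps 1–5 of Lemma A.3 to each $g_j$ with a common $\pi$, and apply Step 6 to the $N$ families of multipliers jointly. The argument of Appendix A.4 then gives
$$\mathbb EJ_0^\alpha(X_0,s_0)=\max_\pi\sum_j\alpha_jG_j(\pi),$$
with the maximum attained by a menu plan.

A convex combination of realization weights is again the realization weight of a regime, and each $G_j$ is concave in these weights. So the set of vectors dominated by some $(G_j(\pi))_j$ is convex. The separating hyperplane theorem gives
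$$\sup_\pi\min_jG_j(\pi)=\min_\alpha\sup_\pi\sum_j\alpha_jG_j(\pi).$$
The same argument applies to finite mixtures of menu regimes, and the right side is unchanged. ∎

### A.6 Proof of Theorem 3.2

**Lower bound.** Fix $\mu\in\mathcal P$. Let $Y_k$ be the outcome if the patient receives the observed treatments through stage $k$ and follows $\pi$ afterward. We show by backward induction that
$$\mathbb E[Y_k\mid H_k,\vec Z_k]\ge W_k(H_k).$$
This is trivial at $k=K$.

Condition on $H_{k-1}=h$ and on $\vec Z_{k-1}$, so that $Z_k$ is independent of $U$. Put $a=\pi_k(h)$. Let $E_z$ be the event that the patient would take $a$ if $Z_k=z$, and let $X(a)$ be the next potential covariate. By (3.4) and the induction hypothesis,
$$\Pr(Y_{k-1}=1,\ E_z,\ X(a)\in dx)\ge f_z(a,x)W_k(h,a,x)\,\nu(dx),\qquad z=0,1.$$
The measure $\Pr(Y_{k-1}=1,X(a)\in dx)$ dominates both right sides. This gives the first entry of (3.5).

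Similarly, $\Pr(E_0^c\cup E_1^c,\,X(1-a)\in dx)$ dominates $f_z(1-a,x)\nu(dx)$ for both $z$. Therefore
$$0\le\Pr(E_0\cap E_1)\le c:=1-\int\max_zf_z(1-a,x)\,\nu(dx).\tag{A.5}$$
The second entry now follows from
$$\Pr(Y_{k-1}=1)\ge\sum_z\Pr(Y_{k-1}=1,E_z)-\Pr(E_0\cap E_1).$$
Exchanging the treatments in (A.5) also shows that $\int\max_zf_z(a,x)\nu(dx)\le1$ for almost every $h$.

**Attainment.** Define a *continuation* from stage $k$ recursively. It consists of a response map $z\mapsto A_k(z)$ and, for each treatment, a *branch*. A branch is a value of $X_k$ together with a continuation from stage $k+1$. The continuation from stage $K+1$ is empty. A continuation from stage 1, together with $X_0$, defines a patient with type in $\Theta_0$.

We construct kernels $\mu_k(\cdot\mid h_k)$ on continuations from stage $k+1$ with two properties for almost every $h_k$. They reproduce the observed transition laws under every future instrument sequence, and their success probability under $\pi$ is $W_k(h_k)$. There is nothing to construct at $k=K$.

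Given $\mu_k$, fix $h=h_{k-1}$ and $a=\pi_k(h)$. For $a'\in\{0,1\}$, define measures on branches by
$$F_z^{a'}=f_z(a',x)\,\nu(dx)\,\mu_k(\cdot\mid h,a',x).$$
Define $F^{a'}$ in the same way with $\min_zf_z$ in place of $f_z$. Write $|F|$ for total mass, and set $b=|F_0^a|+|F_1^a|-1$. The identity $\max+\min=\text{sum}$ gives
$$c=b+|F^{1-a}|,\qquad|F^a|-b=1-\int\max_zf_z(a,x)\,\nu(dx)\ge0.$$
Hence $t=\min(|F^a|,c)$ satisfies $t\ge0$ and $0\le t-b\le|F^{1-a}|$.

Choose $T\le F^a$ of mass $t$, using as much mass as possible from branches on which $\pi$ succeeds. Choose $T'\le F^{1-a}$ of mass $t-b$. Build the continuation from four classes.

- Mass $t$ always takes $a$, and its $a$-branch is distributed according to $T$.
- Mass $t-b$ never takes $a$, and its other branch is distributed according to $T'$.
- For each $z$, mass $|F_z^a|-t$ takes $a$ exactly when $Z_k=z$. Its two branches are drawn independently from the normalizations of $F_z^a-T$ and $F_{1-z}^{1-a}-T'$. Both measures have mass $|F_z^a|-t$.

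In the first two classes, fill the unused branch with a fixed branch whose outcomes are all zero. The four masses sum to one. Under $Z_k=z$, the treatment taken and its branch have law $(F_z^0,F_z^1)$, as required.

The successful mass in $T$ is $\min\{\int\min_zf_z(a,x)W_k\,d\nu,\ c\}$. The overall success probability is therefore
$$\int\sum_zf_z(a,x)W_k\,d\nu-\min\Big\{\int\min_zf_z(a,x)W_k\,d\nu,\ c\Big\},$$
which equals (3.5).

The construction is Borel in $h$: take $T$ proportional to $F^a$ on the success and failure sets separately, and take $T'$ proportional to $F^{1-a}$. On the exceptional null set of histories, use a fixed continuation. By Assumption 1, that set is also null under every fixed instrument sequence.

Combining $\mu_0$ with the law of $X_0$ gives a population in $\mathcal P$, by (3.4), with value $\mathbb EW_0(X_0)$. Finally, (3.5) is nondecreasing in $W_k$, so stagewise maximization is optimal among deterministic regimes. ∎

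## Appendix B: Proofs Regarding the Estimators

### B.1 Proof of Theorem 5.1

Let $\hat S_k$ and $\hat m_k$ be the states and moves of the fitted plan along a fresh trajectory. Put
$$r_k=J_{k-1}(H_{k-1},\hat S_{k-1})-Q_k(H_{k-1},\hat m_k).$$
By part 1 of Theorem 3.1 and greediness, $0\le r_k\le2\Delta_k$. Moreover, $\mathbb EQ_k(H_{k-1},\hat m_k)$ equals $\mathbb EJ_k(H_k,\hat S_k)$ for $k\le K$, and equals $\mathbb E\hat\xi$ for $k=K+1$. The sum telescopes:
$$G^\star-\mathbb E\hat\xi=\sum_{k=1}^{K+1}\mathbb Er_k.$$
Since $\mathbb E\hat\xi\le G(\hat\pi)\le G^\star$, part 1 follows. Part 2 follows from Proposition 3.1 and Hoeffding's inequality, because $|\hat\xi|\le B\bar\omega$.

For part 3, either $r_k=0$ or $r_k\ge\mathrm{gap}_k$. Thus for every $t>0$,
$$\mathbb Er_k\le t\,P(\mathrm{gap}_k\le t)+\mathbb Er_k^2/t\le Ct^{1+\gamma}+4\,\mathbb E\Delta_k^2/t.$$
Take $t=(\mathbb E\Delta_k^2)^{1/(2+\gamma)}$. The case $\mathbb E\Delta_k^2=0$ is immediate.

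Given the training sample, the scores are i.i.d. and uniformly bounded. On the event that their variance exceeds the stated constant, the Berry–Esseen bound applies uniformly, and $\hat\tau^2/\operatorname{Var}(\hat\xi)\to1$ in probability. Hence $\sqrt n(\hat G-\mathbb E\hat\xi)/\hat\tau\Rightarrow N(0,1)$. The bias $G^\star-\mathbb E\hat\xi$ is $o_P(n^{-1/2})$, which completes the proof. ∎
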